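# When Are Multi-Cap Plans with Rollover Optimal among All Dynamic Mechanisms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) can make data allowances and charges depend on a subscriber's entire history. We determine when this freedom adds nothing to a menu of caps with rollover. The MNO is a monopolist with commitment power and linear costs. It faces finitely many user types, each with a private concave valuation and a private, finitely supported distribution of i.i.d. monthly demand. We first reduce the design over all dynamic mechanisms to a static program. We then ask when its value is reached, in the long-run average, by fixed fees and possibly randomized caps with unlimited rollover. For users with a constant per-unit value, this happens in every market if and only if the demand distributions are totally ordered by *thinning*. For general concave valuations, it happens in every market if and only if they are rescalings of one another. Under these conditions, a $K$-month rollover period loses $O(1/K)$ when the oldest data is spent first and $O(1/\sqrt K)$ when the newest is. Both rates are tight in a two-type market, where every billing system with $B$ user-visible states loses $\Omega(1/B)$. Finally, with constant per-unit values, zero costs and outside options, and $n$ demand distributions, the gain over month-by-month tariffs is at most a factor $n$, and rollover can approach this factor.

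## 1 Introduction

### 1.1 Background and Motivation

MNOs separate their customers by offering several data caps at different fees, and many let unused data roll over. Wang, Gao and Huang [1] studied the two instruments together. For each of three data mechanisms (no rollover, AT&T's rollover and China Mobile's rollover), they computed the optimal multi-cap contract. Their users differ in data valuation and network substitutability but share one demand distribution. They left private demand distributions for future work.

Comparing three mechanisms does not reveal whether a fourth would do much better. An MNO could ration bursts, limit the number of heavy months, or make charges depend on past usage. Such rules are tempting when demand distributions are private, because usage patterns help to identify the user.

**Question 1.** *When is a multi-cap menu with rollover optimal among all dynamic mechanisms?*

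In the model of [1], rollover helps the MNO by providing the same service with a smaller, cheaper cap. With private demand distributions it has a second role: a smaller cap is also less attractive to heavier users.

**Question 2.** *How much is time flexibility worth as a screening device, and how much of it does the MNO need?*

### 1.2 Solutions and Contributions

We work in the model of Section 3: a committed monopolist, linear costs, finitely many types, and i.i.d. demand with finite support. A rollover contract may use lotteries over caps, and it is evaluated by its long-run average.

- *Optimal Dynamic Mechanism.* For arbitrary demand distributions, the best profit over all mechanisms and horizons is the value of a static program. For piecewise linear valuations, this is a linear program of polynomial size (Theorem 1).
- *Exact Conditions for the Optimality of Rollover.* For constant per-unit values, unlimited rollover is optimal in every market exactly when lighter demand is a thinning of heavier demand. Stochastic dominance is not enough. For general valuations, the exact condition is that demands differ only in scale (Theorem 2). This is our main result.
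- *Rollover Period and Consumption Priority.* Under these conditions, a $K$-month period loses $O(1/K)$ with China Mobile's priority and $O(1/\sqrt K)$ with AT&T's (Theorem 3). Both rates are tight in a two-type market. There, the loss of China Mobile's rule is within a factor of four of the loss of any billing system with as many user-visible states (Theorem 4).
- *Value of Time Flexibility.* With constant per-unit values, zero costs and outside options, and $n$ demand distributions, the supremum of the gain over month-by-month tariffs is exactly a factor $n$ (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat feasibility and optimality. Section 6 evaluates an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Literature Review

Work on time-flexible data plans optimizes within a given class of plans: one cap under several rollover rules [2], several period lengths [3], or several caps under a given rule [1].

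Dynamic mechanism design allows general contracts. Its explicit solutions mostly concern a one-dimensional initial type under regularity conditions [4]–[6], as in the recent analysis of cloud contracts by Bergemann and Wang [7]. Our initial type consists of a valuation function and a demand distribution, with an arbitrary prior. Bank account mechanisms [8] also keep a balance, but they address ex-post participation under publicly known distributions.

Our first step builds on the quota mechanisms of Jackson and Sonnenschein [9]. The idea that quotas leave only distribution-preserving lies, which can be described by couplings, appears in [10]–[12]. Theorem 1 applies this idea to a menu of quotas for a privately known distribution. The main new question is when all these quotas can be merged into one data balance.

Two papers are closest to our answer. Bergemann, Bonatti and Smolin [13] show that menus of token budgets are optimal for selling language-model services under a homogeneous technology. The sufficiency of rescaling in Theorem 2(b) uses homogeneity in a similar spirit, and it also recalls the irrelevance theorem of [14]. Devanur, Haghpanah and Psomas [15] study the static sale of units to a buyer with a private value and a private, deterministic demand. Theorem 2(a) identifies when the dynamic problem with random demand reduces to theirs.

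**Table 1. Related literature.**

| Literature | Mechanisms | Initial private information |
|---|---|---|
| [1] | Three data mechanisms | Valuation and substitutability |
| [3] | Plans with different periods | Demand variability |
| [4]–[7] | General | One-dimensional |
| [15] | General, static | Value and deterministic demand |
| This paper | General, dynamic | Valuation function and demand distribution |

## 3 System Model

### 3.1 Data Mechanisms

A *mechanism* is a menu of plans, from which the user picks one before the first month. In month $t$ he privately observes his demand $d_t$ and sends a message. The plan returns a data volume $x_t\ge0$ and a charge $p_t$. Both may be random and may depend on the whole history of the interaction. Charges are bounded and may be negative. The MNO cannot verify demand, since a user can download less or more than he needs.

Monthly expectations are aggregated by an average $\mathbb A$. This is either a weighted average, which covers finite horizons and discounting, or the long-run average. To make the latter always defined, we take the limit of Cesàro means along a fixed free ultrafilter. In all cases $\mathbb A$ is linear and positive, with $\mathbb A(1)=1$. The long-run average is also shift invariant.

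A *rollover plan* with cap $Q$ and period $K\in\{0,1,\dots,\infty\}$ credits $Q$ units each month. A credit is valid in that month and the next $K$. The user may take any amount up to his balance. For finite $K$ we consider two consumption priorities:

- *newest first*, which for $K=1$ is the AT&T mechanism of [1];
- *oldest first*, which for $K=1$ is the China Mobile mechanism of [1].

Each item of a *rollover contract* consists of a fixed monthly fee $\Pi$ and a lottery over finitely many caps, drawn once at sign-up.

### 3.2 User Model

A *market* has finitely many types $i$, with probabilities $q_i>0$. The demands of type $i$ are i.i.d. with a finitely supported distribution $f_i$ on $[0,\infty)$, with mean $m_i>0$ and standard deviation $\sigma_i$. His monthly utility is
$$u_i(d,x)=d\,v_i(x/d),\qquad u_i(0,x)=0.$$
The valuation $v_i$ is concave, nondecreasing and constant on $[1,\infty)$, with $v_i(0)=0$ and initial slope $w_i\in(0,\infty)$. Thus the user has $d$ opportunities to use data and serves the most valuable ones first. The function $u_i$ is jointly concave, positively homogeneous, and nondecreasing and $w_i$-Lipschitz in $x$.

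A user is *linear* if he has a constant per-unit value, that is, $u_i(d,x)=w_i\min\{d,x\}$.

Type $i$ has an outside option $R_i\in\mathbb R$, and each unit that he uses costs the MNO $c_i\ge0$. Our constructions meet their profit guarantees even if the MNO pays for every unit it grants, used or not. Hence the results also hold for any cost between these two conventions.

This includes the users of [1] under a linear capacity cost $z$. In the notation of [1], a user with valuation $\theta$ and substitutability $\beta$, facing the overage price $\pi$, is linear with
$$w_i=\theta\beta+\pi(1-\beta),\qquad R_i=(w_i-\theta)m_i,\qquad c_i=\pi(1-\beta)+c\beta+z,$$
up to an additive constant in the profit. Here $c$ is the operational cost. In this reading, overage is a fixed background service whose records the mechanism does not use.

### 3.3 MNO's Contract Formulation

A *feasible contract* is a mechanism together with a best response for each type, such that every payoff
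$$S_i=\mathbb A\,\mathbb E_i[u_i(d_t,x_t)-p_t]$$
is at least $R_i$. Here $\mathbb E_i$ is the expectation under the best response of type $i$. When outside options are zero, exclusion is represented by an empty plan.

**Problem 1 (Optimal Dynamic Contract).** Find the supremum $W^*$ of
$$\sum_i q_i\,\mathbb A\,\mathbb E_i\big[p_t-c_i\min\{d_t,x_t\}\big]$$
over all averages $\mathbb A$ and all feasible contracts.

We write $W_\infty$, $W_K^{\rm old}$ and $W_K^{\rm new}$ for the suprema over rollover contracts with the indicated period and priority, under the long-run average.

## 4 Contract Feasibility

### 4.1 Willingness-to-Pay for a Plan

For rollover plans, the benchmark is $U_i(Q)=u_i(m_i,Q)$, the value that cap $Q$ would have if demand were constant. Let $U_i^K(Q)$ be the best long-run utility of type $i$ from cap $Q$ with period $K$.

**Lemma 1.** *The value $U_i^K(Q)$ is attained, and $U_i^\infty(Q)=U_i(Q)$. For finite $K\ge1$,*
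$$0\le U_i(Q)-U_i^K(Q)\le\begin{cases}\dfrac{w_i\sigma_i^2}{2Km_i}&\text{oldest first},\\[2mm] \dfrac{w_i\sigma_i}{2\sqrt{K+1}}&\text{newest first}.\end{cases}$$

The proof is in Appendix A.

A general plan will be summarized by a *service rule* $(g,\nu)$. It consists of a demand distribution $g$ and, for each $y$ in its support, a distribution $\nu_y$ of volumes in $[0,y]$. Write $u_i(d,\nu_y)=\int u_i(d,x)\,\nu_y(dx)$, and define
$$\bar x(g,\nu)=\sum_y g(y)\int x\,\nu_y(dx),\qquad V_i(g,\nu)=\max_\gamma\sum_{d,y}\gamma(d,y)\,u_i(d,\nu_y).$$
The maximum is over couplings $\gamma$ of $f_i$ and $g$. Thus $V_i$ is the most that type $i$ can obtain with reports distributed as $g$.

### 4.2 User Ordering Based on Thinning

**Definition 1 (Thinning).** Let $f$ and $g$ have means $m$ and $M$. We call $f$ a *thinning* of $g$, written $f\preceq g$, if there is a coupling of $d\sim f$ and $y\sim g$ with
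$$d\le y,\qquad \mathbb E[d\mid y]=\frac mM\,y.$$

In words, the light user needs a part of what the heavy user needs, and this part has the same expected share in every kind of month. Examples include:

- rescaling, $d=\rho y$ with $0<\rho\le1$;
- keeping each of the heavy user's sessions independently with probability $\rho$;
- summing the first $k$ of the heavy user's $N$ exchangeable sessions.

Composing couplings shows that the relation is transitive. It is stronger than stochastic dominance: the constant $1$ is not a thinning of the uniform distribution on $\{1,3\}$. If $f\preceq g$ and the means are equal, then $f=g$.

### 4.3 Necessary Conditions

**Lemma 2.** *For every feasible contract there are service rules $(f_j,\nu_j)$ with the following properties. Type $j$ uses the average volume $\bar x_j=\bar x(f_j,\nu_j)$. If $\Pi_j$ is his average payment, then for all $i$ and $j$, including $i=j$,*
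$$S_i=\sum_y f_i(y)\,u_i(y,\nu_{i,y})-\Pi_i\ \ge\ \max\big\{R_i,\ V_i(f_j,\nu_j)-\Pi_j\big\}.\tag{1}$$

The reason is that type $i$ can turn his demands into an exact simulation of the demands of type $j$, one month at a time. No test on the history can detect this.

### 4.4 Sufficient Conditions

The *pass plan* for $(g,\nu)$ keeps one account for each demand level $y$. That account receives $g(y)$ passes per month, which never expire. The user may redeem at most one whole pass per month. A pass of kind $y$ yields a volume freshly drawn from $\nu_y$.

**Lemma 3.** *The best long-run utility of type $i$ from this plan is attained and equals $V_i(g,\nu)$. Under any strategy, the average volume granted is at most $\bar x(g,\nu)$.*

Lemmas 2 and 3 are proved in Appendix B.

## 5 Contract Optimality

### 5.1 Optimal Dynamic Mechanism

**Problem 2 (Static Design).** Maximize $\sum_jq_j(\Pi_j-c_j\bar x_j)$ over service rules $(f_j,\nu_j)$ and fees $\Pi_j$, subject to (1), with $S_i$ defined by the equality in (1).

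**Theorem 1 (Static Reduction).** *Problem 2 has an optimal solution, and its value is $W^*$. A menu of pass plans with fixed fees attains $W^*$ in the long run. If all valuations are piecewise linear, Problem 2 reduces to a linear program of size polynomial in the numbers of types, demand levels and pieces.*

The proof is in Appendix B.

### 5.2 Optimality of Rollover

Pass plans control how often each level of usage occurs. A rollover plan controls only the total. The next theorem says exactly when the total is enough.

**Theorem 2 (Optimality of Rollover).** *Let $\mathcal F$ be a set of demand distributions.*

*(a) $W_\infty=W^*$ holds in every market of linear users with distributions in $\mathcal F$ if and only if any two members of $\mathcal F$ are comparable under thinning.*

*(b) $W_\infty=W^*$ holds in every market with distributions in $\mathcal F$ and arbitrary valuations $v_i$ if and only if any two members of $\mathcal F$ are rescalings of each other.*

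*When the respective condition holds, every feasible contract can be replaced by an unlimited-rollover contract in which each type has the same payoff, the same payment and no larger cost. When it fails, $W_\infty<W^*$ already in a two-type market with zero costs and outside options.*

The proof is in Appendix C. In case (a), the replacement gives type $j$ the cap $m_j$ with some probability $\alpha_j$, and the zero cap otherwise. Problem 1 therefore becomes the following linear program.

**Problem 3 (Optimal Rollover Contract).**
$$\max_{\alpha_j\in[0,1],\ \Pi_j}\ \sum_jq_j(\Pi_j-c_j\alpha_jm_j)$$
$$\text{s.t.}\quad \alpha_iw_im_i-\Pi_i\ge\max\big\{R_i,\ \alpha_jw_i\min\{m_i,m_j\}-\Pi_j\big\}\quad\text{for all }i,j.$$

Only the mean demands appear. The MNO needs no other feature of the demand distributions, and it earns what it would earn if demand never fluctuated.

Lotteries can be removed under the condition of [15]. For this statement alone we allow a continuum of values.

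**Corollary 1.** *Suppose that users are linear, costs and outside options are zero, and there are $n$ demand distributions, totally ordered by thinning and with integer means. Suppose that, given each distribution, the value $w$ has a density on a bounded interval $[0,\bar w]$ and a distribution function $F$ for which $w(1-F(w))$ is concave there. Then a deterministic price list for $n$ unlimited-rollover plans, whose caps are the $n$ means, together with the empty plan, is optimal among all dynamic mechanisms.*

### 5.3 Rollover Period and Consumption Priority

**Theorem 3 (Finite Periods).** *Fix a market in which either users are linear and their demand distributions are totally ordered by thinning, or all demand distributions are rescalings of one another. There is a constant $C$, depending on the market, such that for all $K\ge1$,*
$$W^*-W_K^{\rm old}\le \frac CK,\qquad W^*-W_K^{\rm new}\le \frac C{\sqrt K}.$$

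The contracts, constructed in Appendix D, satisfy the incentive constraints exactly.

For lower bounds we use a *benchmark market* with two linear types and zero costs and outside options:

- The light type has probability $3/4$, value $1$, and demand $0$ or $2$ with equal probability.
- The heavy type has probability $1/4$, value $2$, and constant demand $2$.

The light demand is a thinning of the heavy demand.

We also compare rollover with every billing system of the same size. A *$B$-state machine* is a plan with at most $B$ account states and finitely many messages. The user sees the current state. The state and the message determine the joint distribution of the volume, the charge and the next state. This allows state-dependent overage fees, rebates and random throttling.

**Theorem 4 (Tightness).** *In the benchmark market, $W^*=3/2$ and the following hold.*

*(a) $W^*-W_K^{\rm new}=2^{-K-1}\binom{K}{\lfloor K/2\rfloor}\sim(2\pi K)^{-1/2}$.*

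*(b) $\frac1{8K+4}\le W^*-W_K^{\rm old}\le\frac1{2K+2}$.*

*(c) Every feasible long-run contract whose items are finite lotteries over $B$-state machines loses at least $\frac1{8B}$. Oldest-first rollover with $K=B-1$ gives such a contract with loss $\frac1{2B}$.*

The proof is in Appendix E. The idea behind (c) is that a good plan must serve the light user's rate of demand and resist any slightly higher rate. A machine with few states cannot change its behavior that sharply, much as in hypothesis testing with finite memory [16].

### 5.4 Value of Time Flexibility

Let $W^\circ$ be the best profit with a one-month horizon. A tariff that treats each month separately is a one-month mechanism repeated. Thus $W^\circ$ covers all menus of three-part tariffs and other nonlinear monthly tariffs.

**Theorem 5 (Value of Time Flexibility).** *Suppose that users are linear, costs and outside options are zero, and there are $n$ distinct demand distributions. Then $W^*\le nW^\circ$. For every $n$ and $\varepsilon>0$ there is such a market, with distributions that are rescalings of one another, in which a deterministic unlimited-rollover menu earns more than $(n-\varepsilon)W^\circ$.*

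The proof is in Appendix F. For $n=1$ there is no gain in this setting, so the effect comes entirely from differences between demand distributions.

## 6 Numerical Results

### 6.1 Impact of the Consumption Priority

Table 2 evaluates the formulas of Theorem 4. Five months of oldest-first rollover earn almost as much as 23 months of newest-first rollover.

**Table 2. Profit in the benchmark market, where $W^*=1.5$.**

| $K$ | 0 | 1 | 2 | 5 | 11 | 23 |
|---|---|---|---|---|---|---|
| Newest first (optimal) | 1.000 | 1.250 | 1.250 | 1.344 | 1.387 | 1.419 |
| Oldest first (attained) | 1.000 | 1.250 | 1.333 | 1.417 | 1.458 | 1.479 |
| Any $(K+1)$-state machines (upper bound) | 1.375 | 1.438 | 1.458 | 1.479 | 1.490 | 1.495 |

### 6.2 Impact on Users' Payoffs

Under the conditions of Theorem 2, the MNO can adopt unlimited rollover without harming any user. Once it re-optimizes, however, users may gain or lose.

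To see this, give the heavy type probability $q\in(0,1/2)$ in the benchmark market. By (4) in Appendix E, the optimal light cap maximizes $U_L^K(Q)-2qQ$ on $[0,2]$. The light payoff is zero, and the heavy payoff is $2Q-U_L^K(Q)$.

With unlimited rollover, $Q=1$ and the heavy payoff is $1$. With $K=0$ we have $U_L^0(Q)=Q/2$, so the heavy payoff is $3$ if $q<1/4$ and $0$ if $q>1/4$. The mutual gain observed numerically in [1] therefore depends on the population when demand distributions are private.

## 7 Conclusion and Future Works

For a committed monopolist facing i.i.d. demand, we found the exact conditions under which randomized multi-cap menus with unlimited rollover are optimal among all dynamic mechanisms in every market. They are thinning for linear users and rescaling for general valuations. Under these conditions, the consumption priority determines how quickly a finite rollover period approaches the optimum in the worst case.

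Two questions remain open. The first is the exactly optimal mechanism for a fixed finite horizon. The second is the counterpart of thinning for serially correlated demand.

## References

[1] Z. Wang, L. Gao, J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922.

[2] Z. Wang, L. Gao, J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569.

[3] Y. Wei, J. Yu, T. M. Lok, L. Gao, "A novel mobile data contract design with time flexibility," arXiv:1806.07308.

[4] P. Courty, H. Li, "Sequential screening," *Rev. Econ. Stud.*, 2000.

[5] A. Pavan, I. Segal, J. Toikka, "Dynamic mechanism design: A Myersonian approach," *Econometrica*, 2014.

[6] D. Bergemann, P. Strack, "Dynamic revenue maximization: A continuous time approach," *J. Econ. Theory*, 2015.

[7] D. Bergemann, M. C. Wang, "Optimal pricing of cloud services: Committed spend under demand uncertainty," arXiv:2502.08022.

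[8] V. Mirrokni, R. Paes Leme, P. Tang, S. Zuo, "Optimal dynamic mechanisms with ex-post IR via bank accounts," arXiv:1605.08840.

[9] M. O. Jackson, H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

[10] J. Renault, E. Solan, N. Vieille, "Dynamic sender–receiver games," *J. Econ. Theory*, 2013.

[11] D. Rahman, "Detecting profitable deviations," *J. Math. Econ.*, 2024.

[12] I. Ball, D. Kattwinkel, "Quota mechanisms: Finite-sample optimality and robustness," arXiv:2309.07363.

[13] D. Bergemann, A. Bonatti, A. Smolin, "The economics of large language models: Token allocation, fine-tuning, and optimal pricing," arXiv:2502.07736.

[14] P. Eső, B. Szentes, "Dynamic contracting: An irrelevance theorem," *Theor. Econ.*, 2017.

[15] N. R. Devanur, N. Haghpanah, C.-A. Psomas, "Optimal multi-unit mechanisms with private demands," arXiv:1704.05027.

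[16] M. E. Hellman, T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.

[17] M. Kac, "Toeplitz matrices, translation kernels and a related problem in probability theory," *Duke Math. J.*, 1954.

[18] G. M. Becker, M. H. DeGroot, J. Marschak, "Measuring utility by a single-response sequential method," *Behav. Sci.*, 1964.

[19] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994, Chapters 8–9.

[20] V. Anantharam, P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 1989.

[21] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, 1993.

[22] J. Riley, R. Zeckhauser, "Optimal selling strategies: When to haggle, when to hold firm," *Quart. J. Econ.*, 1983.

## Appendix A

**Proof of Lemma 1.** We drop the index $i$ and assume $Q>0$, since $Q=0$ is trivial.

*Attainment and upper bound.* Let $a_T$ be the supremum of the expected total utility in $T$ months, starting from an empty account. The user can empty the account in month $T$ at no loss, so $a_{T+T'}\ge a_T+a_{T'}$. Hence $a_T/T$ converges. Its limit is attained by concatenating strategies for blocks of lengths $1,2,3,\dots$, each within $1$ of optimal. At most $TQ$ units are available in $T$ months, so Jensen's inequality gives $a_T/T\le u(m,Q)=U(Q)$.

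*A strategy.* Let $r=\min\{1,Q/m\}$. The user requests $y_t=rd_t$ and takes as much of it as the balance permits. Let $h_t$ be the shortfall. We have $\mathbb Ey_t\le Q$ and $\mathbb Eu(d_t,y_t)=mv(r)=U(Q)$. The loss is therefore at most $w\,\mathbb A\,\mathbb Eh_t$.

*Oldest first.* We use a standard quadratic drift argument. The balance carried forward is
$$b_t=\min\{KQ,\ (b_{t-1}+Q-y_t)^+\}.$$
Put $e_t=KQ-b_t$. Then $e_t+h_t=(e_{t-1}+y_t-Q)^+$, and $h_t>0$ implies $e_t=KQ$. Thus
$$e_t^2+2KQ\,h_t\le(e_t+h_t)^2\le(e_{t-1}+y_t-\mathbb Ey_t)^2.$$
The right side has expectation $\mathbb Ee_{t-1}^2+r^2\sigma^2$. Averaging over $t$ gives
$$\mathbb A\,\mathbb Eh_t\le \frac{r^2\sigma^2}{2KQ}\le\frac{\sigma^2}{2Km}.$$
A user with unlimited rollover can imitate any finite period, so $U^\infty=U$.

*Newest first.* For $k\le K+1$, let $b_t^k$ be the unused part of the $k$ latest credits after consumption in month $t$. Then $b_t^0=0$ and $b_t^k=(b_{t-1}^{k-1}+Q-y_t)^+$. For $t\ge k$, it follows that $b_t^k$ is distributed as $M_k=\max_{0\le l\le k}Z_l$, where $Z$ is the random walk from $0$ with steps $Q-y_t$.

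Kac's identity [17] states that $\mathbb EM_k-\mathbb EM_{k-1}=\mathbb EZ_k^+/k$. Since $h_t=b_t^{K+1}-b_{t-1}^K-Q+y_t$, for $t>K$ we obtain
$$\mathbb Eh_t=\mathbb E(Q-\bar y)^+-(Q-\mathbb E\bar y)=\mathbb E(\bar y-Q)^+,\tag{2}$$
where $\bar y$ is the mean of $K+1$ independent requests. This is at most $\frac12\mathbb E|\bar y-\mathbb E\bar y|\le\sigma/(2\sqrt{K+1})$. ∎

## Appendix B

**Proof of Lemma 2.** For $y$ in the support of $f_j$, consider the functional
$$\varphi\mapsto\mathbb A\,\mathbb E_j\big[\varphi(\min\{x_t,y\})\mid d_t=y\big]$$
on continuous functions on $[0,y]$. It is linear, positive and normalized. By the Riesz representation theorem, it is integration against a probability measure $\nu_{j,y}$. This gives the stated average volume. It also gives the equality in (1), because $u_j(y,x)=u_j(y,\min\{x,y\})$.

Fix a coupling $\gamma$ of $f_i$ and $f_j$. Let type $i$ draw $y_t$ from $\gamma(\cdot\mid d_t)$, independently each month. Let him choose the plan of type $j$ and run the strategy of type $j$ on $(y_t)$. This sequence is i.i.d. with distribution $f_j$. Hence $(y_t,x_t,p_t)_t$ has the same distribution as for a true type $j$, and the average payment is $\Pi_j$.

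The volume $x_t$ depends only on $y_1,\dots,y_t$ and on independent randomness. So $d_t$ and $x_t$ are independent given $y_t$, and
$$\mathbb Eu_i(d_t,x_t)\ge\sum_{d,y}\gamma(d,y)\,\mathbb E\big[u_i(d,\min\{x_t,y\})\mid y_t=y\big].$$
Apply $\mathbb A$ and maximize over $\gamma$. The deviation yields at least $V_i(f_j,\nu_j)-\Pi_j$, which proves (1). ∎

**Proof of Lemma 3.** Fix a strategy. Let $\gamma_T(d,y)$ be the expected fraction of the first $T$ months in which demand is $d$ and a pass of kind $y$ is redeemed. Its marginals are at most $f_i$ and $g$, which proves the bound on volume. Moreover, $\gamma_T$ can be increased to a coupling, and $u_i\ge0$. The average utility is therefore at most $V_i(g,\nu)$.

Conversely, let the user draw $y_t$ from an optimal coupling given $d_t$, and redeem a pass of that kind if one is available. Let $N_y(t)$ count the attempts of kind $y$ up to month $t$. At the last failed attempt, the account holds less than one pass. So the number of failures of kind $y$ up to month $T$ is at most
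$$1+\max_{0\le t\le T}\big(N_y(t)-t\,g(y)\big).$$
By Doob's inequality, its expectation is $O(\sqrt T)$. Utility is bounded, so the long-run utility is $V_i(g,\nu)$. ∎

**Proof of Theorem 1.** Lemma 2 shows that $W^*$ is at most the value of Problem 2. Conversely, take a feasible point and offer the pass plans $(f_j,\nu_j)$ at fees $\Pi_j$. Constraint (1) with $j=i$, together with the identity coupling, gives $S_i=V_i(f_i,\nu_i)-\Pi_i$. By Lemma 3 and (1), this menu is feasible and earns at least the objective value.

Problem 2 is feasible: give no service at the fee $-\max_iR_i$. The service rules form a weakly compact set, on which the objective and constraints are continuous. The fees are bounded above by (1), and they are bounded below on any superlevel set of the objective. Hence an optimum exists.

Now let the valuations be piecewise linear. Spread each $\nu_{j,y}$, preserving its mean, onto the endpoints of the linear pieces of $u_j(y,\cdot)$ in $[0,y]$. This preserves $S_j$ and $\bar x_j$, and by concavity it does not increase any $V_i$. We may therefore use the probabilities of these endpoints as variables. By linear programming duality,
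$$V_i(f_j,\nu_j)=\min\Big\{\sum_df_i(d)\varphi(d)+\sum_yf_j(y)\psi(y)\ :\ \varphi(d)+\psi(y)\ge u_i(d,\nu_{j,y})\Big\}.$$
Adding the variables $\varphi,\psi$ for each pair $(i,j)$ makes (1) a linear system of polynomial size. ∎

## Appendix C

**Proof of Theorem 2: sufficiency.** Take any feasible point of Problem 2. We construct lotteries $\lambda_j$ over caps such that
$$\mathbb E_{\lambda_j}Q=\bar x_j,\qquad \mathbb E_{\lambda_j}U_j(Q)=S_j+\Pi_j,\qquad \mathbb E_{\lambda_j}U_i(Q)\le V_i(f_j,\nu_j)\quad\text{for all }i.\tag{3}$$
By Lemma 1 and (1), the items $(\lambda_j,\Pi_j)$ then form a feasible unlimited-rollover contract with the same payoffs and payments and no larger costs. With Lemma 2, this proves the replacement claim and $W_\infty=W^*$.

*Case (a).* Let $\lambda_j$ give the cap $m_j$ with probability $\alpha_j=\bar x_j/m_j$, and the zero cap otherwise. The two equalities in (3) hold, and type $i$ values the lottery at $\alpha_jw_i\min\{m_i,m_j\}$.

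If $f_j\preceq f_i$, use a coupling with $d\ge y$. Every volume $x\le y$ is then fully useful to type $i$, so
$$V_i(f_j,\nu_j)\ge w_i\bar x_j=\alpha_jw_im_j.$$

If $f_i\preceq f_j$, use the coupling of Definition 1. For $d,x\in[0,y]$ with $y>0$, we have $\min\{d,x\}\ge dx/y$. Since $\mathbb E[d\mid y]=(m_i/m_j)y$, we obtain
$$V_i(f_j,\nu_j)\ge w_i\frac{m_i}{m_j}\bar x_j=\alpha_jw_im_i.$$

*Case (b).* Draw $y$ with probability $yf_j(y)/m_j$, then draw $x$ from $\nu_{j,y}$, and set $Q=m_jx/y$. Then $\mathbb EQ=\bar x_j$. By homogeneity,
$$\mathbb EU_i(Q)=\sum_{y>0}f_j(y)\frac y{m_j}\int u_i\Big(m_i,\frac{m_jx}y\Big)\nu_{j,y}(dx)=\sum_yf_j(y)\,u_i\Big(\frac{m_i}{m_j}y,\ \nu_{j,y}\Big).$$
This is the value of the coupling $d=(m_i/m_j)y$, so it is at most $V_i(f_j,\nu_j)$. For $i=j$ it equals $S_j+\Pi_j$. By Carathéodory's theorem, some lottery with finite support has the same expectations of $Q$ and of all the $U_i(Q)$. ∎

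**Proof of Theorem 2: necessity.** *Case (a).* Let $f,g\in\mathcal F$ be incomparable, with means $m\le M$, and put $\rho=m/M$. For each coupling $\gamma$ of $f$ and $g$, define a vector indexed by the support of $g$:
$$z_\gamma(y)=\sum_d\gamma(d,y)\min\{d,y\}.$$
Also let $z^*(y)=\rho\,y\,g(y)$.

Suppose that $z_\gamma\ge z^*$ coordinatewise. Summing gives $\mathbb E\min\{d,y\}\ge m=\mathbb Ed$. Hence $d\le y$ almost surely and $z_\gamma=z^*$. This says that $f\preceq g$, a contradiction.

The compact convex set $\{z_\gamma\}$ can therefore be strictly separated from $\{z:z\ge z^*\}$. The separating vector $a$ is nonnegative, and we scale it so that $a\le1$. Thus
$$V:=\max_\gamma\sum_ya(y)z_\gamma(y)<\rho X,\qquad\text{where } X:=\sum_ya(y)\,y\,g(y).$$

Consider two equally likely linear types with zero costs and outside options. Type 1 has distribution $f$ and value $2/\rho$, so full service is worth $2M$ to him. Type 2 has distribution $g$ and value $1$.

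In any rollover contract, let $Y=\mathbb E\min\{Q,M\}$ be the value of type 2 for his own item. Then $\Pi_2\le Y$. Since $\min\{Q,m\}\ge\rho\min\{Q,M\}$, type 1 values that item at $2Y$ or more. Hence
$$\Pi_1\le2M-2Y+\Pi_2\le2M-\Pi_2,$$
and $W_\infty\le M$.

Now consider the pass plan for $g$ in which a pass of kind $y$ yields volume $y$ with probability $a(y)$, and nothing otherwise. By Lemma 3, type 2 values it at some $X'\in[X,M]$, and type 1 values it at $2V/\rho<2X'$. Offer it at the fee $X'$. Also offer unlimited service at the fee $2M-\Delta$, where
$$\Delta=(2V/\rho-X')^+<X'.$$
Type 1 weakly prefers unlimited service, which gives him $\Delta\ge0$. Type 2 prefers the pass plan, because $2M-\Delta>M$. The profit is $(X'+2M-\Delta)/2>M$, so $W^*>W_\infty$.

*Case (b).* Let $d\sim f$ and $y\sim g$, where $f,g\in\mathcal F$ are not rescalings of each other. Choose $r,r'\in(0,1]$ so that $rd$ and $r'y$ have equal means. Their distributions differ, so they are incomparable under thinning. A user with demand $d$ and valuation $v(s)=w\min\{s,r\}$ is a linear user with demand $rd$, and likewise for $y$ and $r'$. The construction for (a) now applies. ∎

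**Proof of Corollary 1.** Lemma 2 and the construction for case (a) involve one pair of types at a time, so they also apply to a continuum of values. They turn any feasible contract into an incentive compatible, individually rational menu of lotteries for a buyer with utility $w\min\{Q,m\}$, with the same revenue. Theorem 1 of [15] states that, under the hypotheses on $m$ and $w$ in the corollary, a deterministic price list for the possible values of $m$ is optimal among such menus. By Lemma 1, unlimited-rollover plans implement that list. ∎

## Appendix D

**Proof of Theorem 3.** By Theorem 1 and (3), there is a feasible unlimited-rollover contract that earns $W^*$ even when the whole cap is charged as cost.

Write $i\sim j$ if $U_i=U_j$. Such types also have $U_i^K=U_j^K$. In the thinning case, $U_i$ determines $w_i$ and $m_i$, and $m_i$ determines $f_i$. In the rescaling case, write $d=m_i\xi$, where $\xi$ has the same distribution for all types. Then $u_i(d,x)=\xi\,U_i(x/\xi)$.

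*Step 1: a menu with strict incentives.* We use the device of [18]. Choose a nonempty finite set $\mathcal Q$ of caps that distinguishes all the different functions $U_i$. Let $\bar U$ bound all the $U_i$, let $\bar R=\max_iR_i$, and let $\langle\cdot\rangle$ denote the mean over $\mathcal Q$.

Item $j$ draws $Q$ uniformly from $\mathcal Q$. It grants that cap with probability $U_j(Q)/\bar U$, and the zero cap otherwise. Its fee is $\langle U_j^2\rangle/(2\bar U)-\bar R$. Under unlimited rollover, type $i$ obtains at least $\bar R$ from his own item, and he prefers it to item $j$ by
$$\frac{\langle(U_i-U_j)^2\rangle}{2\bar U}.$$
Fix $\delta>0$ such that this margin is at least $\delta$ whenever $i\not\sim j$.

*Step 2: mixing.* Let $\varepsilon$ be the largest of the bounds in Lemma 1 over all types, and suppose that $\varepsilon\le\delta$. For each type, mix the lottery and fee of his optimal item with those of Step 1, giving the latter weight $\varepsilon/\delta$. The mixed contract is feasible under unlimited rollover. Its incentive constraints have slack at least $\varepsilon$ whenever $i\not\sim j$. Its profit is at least $W^*-O(\varepsilon)$, with the whole cap charged as cost.

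*Step 3: shortening the period.* Switch to period $K$. Lower the fee of item $j$ by the expectation of $U_j-U_j^K$ under its lottery, which lies in $[0,\varepsilon]$. A type $i\sim j$ obtains exactly his previous payoff from item $j$. Any other type obtains at most $\varepsilon$ more than before. The contract therefore remains feasible and loses $O(\varepsilon)$ in total.

The finitely many $K$ with $\varepsilon>\delta$ are covered by increasing $C$, since the zero cap at the fee $-\bar R$ is always feasible. ∎

## Appendix E

We index the light and heavy types by $L$ and $H$.

**Proof of Theorem 4(a) and (b).** *Greedy consumption is optimal.* Under either priority, a linear user does best by always taking as much of his demand as possible. To see this, compare two accounts, the first holding at least as much credit of every age as the second, with total excess $\Delta$. If both receive the same request, this ordering persists, and the extra volume served plus the remaining excess is at most $\Delta$. Under greedy consumption from then on, the excess thus yields between $0$ and $\Delta$ extra useful units. Taking less or more than the greedy amount in a single month therefore cannot help. Backward induction proves the claim for every horizon.

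*Reduction to one cap.* The heavy type values cap $Q$ at $2\min\{Q,2\}$. Taking expectations over the light type's lottery, feasibility gives
$$\Pi_L\le\mathbb EU_L^K(Q),\qquad \Pi_H\le4-2\,\mathbb E\min\{Q,2\}+\Pi_L.$$
Caps above $2$ add no value for either type. If the heavy type has probability $q$, the best profit is therefore
$$4q+\sup_{0\le Q\le2}\big[U_L^K(Q)-2qQ\big].\tag{4}$$
Indeed, each $Q\le2$ is implemented by offering cap $Q$ at the fee $U_L^K(Q)$ and cap $2$ at the fee $4-2Q+U_L^K(Q)$. The second fee is at least $1$, because $U_L^K(Q)\ge Q/2$, so the light type does not deviate.

Now let $q=1/4$. For $K=\infty$, expression (4) equals $3/2$, so $W^*=3/2$ by Theorem 2.

*Newest first.* By (2) applied to greedy consumption, $U_L^K(Q)=\mathbb E\min\{\bar d,Q\}$, where $\bar d$ is the mean of $K+1$ demands. (The derivation of (2) holds for any i.i.d. requests.) The supremum in (4) is attained at the median $Q=1$. By the formula for the mean absolute value of a simple random walk, the loss is
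$$\tfrac12\,\mathbb E|\bar d-1|=2^{-K-1}\binom K{\lfloor K/2\rfloor}.$$

*Oldest first.* At $Q=1$, the balance is a symmetric walk on $\{0,\dots,K\}$ that stays put when it would leave this set. Its stationary distribution is uniform. One unit is missing exactly when the balance is $0$ and demand is $2$. This gives the loss $1/(2K+2)$.

For any $Q\le2$, let $h_t$ be the shortfall and $o_t$ the expired volume, with long-run means $h$ and $o$. Then $U_L^K(Q)=1-h=Q-o$. So the loss at $Q$ is $(h+o)/2$, and $|Q-1|\le h+o$.

Put $a=KQ$ and $z_t=b_{t-1}+Q-d_t=b_t+o_t-h_t$. Expiry occurs only when $b_t=a$, shortfall occurs only when $b_t=0$, and the two never occur together. Hence
$$(z_t-a/2)^2=(b_t-a/2)^2+a(h_t+o_t)+h_t^2+o_t^2.$$
On the other hand, $d_t$ has mean $1$ and variance $1$, so
$$\mathbb E(z_t-a/2)^2\ge\mathbb E(b_{t-1}-a/2)^2+1-a|Q-1|.$$
Average over $t$, using $h_t,o_t\le2$ and $a\le2K$. This gives $1\le(4K+2)(h+o)$, which proves (b). ∎

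**Proof of Theorem 4(c).** With integer requests, the cap-$1$ plan above is a $(K+1)$-state machine, and the cap-$2$ plan needs only one state. It remains to prove the lower bound.

*Step 1: a stationary description.* View the light type's item as one machine on the disjoint union of its state sets, with a random initial state. Under his best response, let $\chi(s,d,\mu)$ be the long-run expected frequency of state $s$, demand $d$ and message $\mu$. Let $\chi(s)$ be the frequency of $s$.

The current demand is independent of the current state, so $\phi(\mu\mid s,d)=2\chi(s,d,\mu)/\chi(s)$ defines a reporting rule on the support of $\chi$. By shift invariance, $\chi$ is stationary for the chain driven by $\phi$ and the light demand. Its support therefore splits into closed irreducible classes $\mathcal C$, each with at most $B$ states.

Fix a class. Let $p(s,d)$ be the expected charge under $\phi$, and let $h(s,d)\ge0$ be the expected shortfall $(d-x)^+$. Feed $\phi$ with i.i.d. inputs that equal $2$ with probability $a\in(0,1)$ and $0$ otherwise. The class remains closed and irreducible. Let $P(a)$ and $D(a)$ be the stationary means of $p$ and $h$, and put $X(a)=2a-D(a)$. Values and derivatives written without an argument are taken at $a=1/2$. A bar denotes the average over classes with weights $\chi(\mathcal C)$. In particular, $S_L=\bar X-\bar P$.

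Let $G_L(s)$ and $G_H(s)$ be the suprema of the two types' long-run payoffs from state $s$. Either type can reproduce the light type's play until month $t$ and then play almost optimally. Averaging over $t$ gives
$$S_L\ge\sum_s\chi(s)G_L(s),\qquad S_H\ge\sum_s\chi(s)G_H(s).\tag{5}$$

*Step 2: the light type's incentives.* By ignoring some of his demands at random, the light type can generate any input rate $a\le1/2$. Thus $G_L\ge\sup_{a\le1/2}[X(a)-P(a)]$ on each class. Together with (5) and $S_L=\bar X-\bar P$, this forces the supremum to be attained at $a=1/2$ in every class. Therefore
$$X'\ge P'.\tag{6}$$
The derivatives exist because stationary probabilities are rational functions of $a$.

*Step 3: the heavy type's incentives.* The heavy type can choose the input $d\in\{0,2\}$ freely and earn at least
$$r(s,d)=2\big(d-h(s,d)\big)-p(s,d).$$
This is a finite communicating Markov decision process on the class. Its optimal average reward $Y$ is independent of the initial state, and the optimality equation [19] provides a function $\psi$ with
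$$\ell(s,d):=Y+\psi(s)-r(s,d)-\mathbb E[\psi(s')\mid s,d]\ge0,$$
where $s'$ is the next state. We have $G_H\ge Y$ on the class. The stationary mean of $\ell$ is $J(a)=Y-2X(a)+P(a)$. By (6),
$$-J'=2X'-P'\ge X'=2-D'.\tag{7}$$

*Step 4: limited sensitivity.* The Markov chain tree theorem [20] states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the products of their transition probabilities. Each transition probability is a nonnegative combination of $a$ and $1-a$.

Let the class have $n\le B$ states. The stationary mean $\Phi(a)$ of any nonnegative function of $(s,d)$ is then a ratio of two nonnegative combinations of the monomials $a^k(1-a)^{n-k}$, $0\le k\le n$. At $a=1/2$, each monomial has logarithmic derivative in $[-2n,2n]$. Hence $|\Phi'|\le4B\,\Phi$, a form of the perturbation bound in [21]. Applying this to $D$ and $J$ in (7) gives
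$$D+J\ge\frac1{2B}.$$

*Step 5: profit.* Participation gives $\bar P\le\bar X=1-\bar D$. By (5), the heavy type pays at most $4-\bar Y=4-2\bar X+\bar P-\bar J$. The profit is therefore at most
$$\tfrac34\bar P+\tfrac14\big(4-2\bar X+\bar P-\bar J\big)\ \le\ \frac32-\frac{\bar D}2-\frac{\bar J}4\ \le\ \frac32-\frac1{8B}.\qquad∎$$

## Appendix F

**Proof of Theorem 5.** *Upper bound.* Restrict a feasible contract to the types with one demand distribution, of mean $m$. By the construction for Theorem 2(a), their payments are those of a feasible menu of lotteries for a single good worth $w_im$. For a single good, a posted price is optimal among such menus [22]. A one-month unlimited plan at that price, offered with the empty plan, earns at least as much from these types and a nonnegative amount from the others. So each distribution contributes at most $W^\circ$, and $W^*\le nW^\circ$.

*Construction.* Fix $b\ge2$, $\Lambda\ge2$ and an integer $N\ge1$. Let $\xi$ equal $b^l$ with probability $b^{-l}$ for $l=1,\dots,N$, and let it equal $0$ with the remaining positive probability. For $k=1,\dots,n$, type $k$ has
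$$\text{demand } b^k\xi,\qquad m_k=b^kN,\qquad w_k=\Lambda^k/m_k,\qquad q_k=\Lambda^{-k}/Z,$$
where $Z$ normalizes the probabilities.

*Rollover.* Offer the caps $m_k$ with unlimited rollover at the fees $(1-1/b)\Lambda^k$. Type $k$ obtains $\Lambda^k/b$ from his own item. Every smaller cap is worth at most $\Lambda^k/b$ to him, and every larger cap costs at least his total value $\Lambda^k$. The menu is therefore feasible and earns $n(1-1/b)/Z$.

*One-month mechanisms.* Fix a feasible one-month contract. Each of the $N$ positive demand levels of type $k$ accounts for a share $1/N$ of his mean demand. Let $a_k\in[0,1]$ be the average, over these levels, of the expected fraction of demand served. His expected utility is then $\Lambda^ka_k$. In particular, $\Pi_1\le\Lambda a_1$.

For $k\ge2$, let $p(y)$ be the expected charge of type $k-1$ at demand $y$. At demand $0$ he could behave as at demand $y$, and conversely. Hence
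$$p(0)\le p(y)\le p(0)+w_{k-1}y.$$
With participation, this gives $p(0)\le\Pi_{k-1}\le\Lambda^{k-1}$.

Let type $k$ choose the plan of type $k-1$. He behaves like that type at their $N-1$ common positive demand levels, and otherwise as that type does at demand $0$. His utility is at least $\Lambda^k(a_{k-1}-1/N)$. His payment is at most $\Lambda^{k-1}+w_{k-1}m_k=(1+b)\Lambda^{k-1}$. Incentive compatibility gives
$$\frac{\Pi_k}{\Lambda^k}\le a_k-a_{k-1}+\frac1N+\frac{1+b}\Lambda.$$
Summing over $k$, the terms $a_k$ telescope, and
$$ZW^\circ\le1+\frac nN+\frac{n(1+b)}\Lambda.$$
Taking first $b$, and then $N$ and $\Lambda$, large enough makes the ratio of the two profits exceed $n-\varepsilon$. ∎
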